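# A TANH LAW FOR VECTOR FEATURES IN SCALAR-GATED EQUIVARIANT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A scalar-gated equivariant network can only output directions supplied by its vector features, whatever its depth and width. For a finite symmetry group acting on $\mathbb R^n$, removing this barrier completely takes at least $n$ features. We ask how large the barrier is when $k$ features are chosen optimally and the target is 1-Lipschitz. Put $u=\ln(n/k)/(4k)$. We prove that the least possible uniform error on the unit ball, over all finite groups and all continuous features, is $\tanh((1+o(1))u)$. The law holds from $k=1$ to nearly linear $k$, and signed permutations attain it with explicit features. Thus a fixed error $\eta$ requires about $\ln n/(4\operatorname{artanh}\eta)$ features for every finite group, and this count is sharp. If the features may be adapted to the input distribution, the corresponding root-mean-square error is $(1+o(1))\sqrt{1-\tanh(u)/u}$, which is smaller by a factor $\sqrt3$ at high accuracy. The lower bounds combine antipodal arguments with the structure of finite linear groups.

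## 1 INTRODUCTION

A network that is not universal may still be accurate enough. To decide whether a barrier needs repair, one needs its size on well-behaved targets, and the rate at which added features reduce it. We determine both for the missing-direction barrier of Anonymous (2027). That work studies networks commuting with the restriction maps of a graph local system. It shows that scalar gates, arrow bundles, and arbitrary hidden diagrams never take the output outside a subspace determined by the input features.

Its planar examples suggest that a large holonomy group could make the barrier harmless. Under the dihedral group $D_N$, $N\ge3$, every scalar-gated output is parallel to the input. On 1-Lipschitz targets this costs exactly $\tan(\pi/2N)$, which tends to zero (Proposition 2.3). Under the full orthogonal group it costs nothing, in any dimension (Villar et al., 2021). Can a finite group in high dimension imitate this behavior, perhaps with a few additional features?

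Our first result gives the exact price. With $o(\ln n)$ features, every finite subgroup of $O(n)$ has a 1-Lipschitz equivariant target on which the best network is asymptotically no better than the zero map. With $k\sim\kappa\ln n$ features, the best achievable error tends to $\tanh(1/4\kappa)$. No finite group does asymptotically better than the signed permutations.

Our second result concerns average error, with features chosen for a known input distribution. The logarithmic scale persists, but the curve changes. The difference comes from continuity. Features can be tuned to one input, but the Borsuk–Ulam theorem prevents them from being tuned to all inputs at once.

Several tools are borrowed. Geometrically spaced levels are the logarithmic quantizers of control theory (Elia & Mitter, 2001). Antipodal lower bounds are classical in the theory of widths (Hobby & Rice, 1965; Pinkus, 1985; DeVore et al., 1989). The reduction to primitive groups, the nested indicator vectors, and the test vector $(i^{-1/2})_i$ follow Green (2020), who builds on Collins (2008). Our contribution is the pair of error laws, with sharp constants and with optimality over all finite groups.

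## 2 FEATURES, TARGETS, AND TWO ERROR LAWS

Let $V=\mathbb R^n$ and let $H\subset O(V)$ be finite. Logarithms are natural, and $C,c$ denote positive absolute constants. A *feature* is a continuous $H$-equivariant map $V\to V$. For features $B=(B_1,\dots,B_k)$, put
$$E_B(x)=\operatorname{span}\{B_1(x),\dots,B_k(x)\}.$$
Let $\mathcal F_H$ be the set of 1-Lipschitz equivariant maps $F:V\to V$ with $F(0)=0$. Write $d_{F,B}(x)=\operatorname{dist}(F(x),E_B(x))$.

**Definition 2.1 (Feature errors).** With $B$ ranging over $k$-tuples of features and $\mu$ over Borel probability measures on the unit ball, set
$$e_k(H)=\inf_B\sup_{F\in\mathcal F_H}\sup_{\|x\|\le1}d_{F,B}(x),\qquad a_k(H)=\sup_\mu\inf_B\sup_{F\in\mathcal F_H}\|d_{F,B}\|_{L^2(\mu)}.$$

Since $\|F(x)\|\le\|x\|$, we have $a_k(H)\le e_k(H)\le1$. Both errors are positive for $k<n$. Indeed, at a point with trivial stabilizer, averaged bump functions make the values $F(x)$ fill a neighborhood of zero.

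**Relation to networks.** Let $Y$ be a zero-bottom orthogonal local system on a graph, with reference stalk $V$ and holonomy $H$. Let $\mathcal A_{\rm sc}(Y^r,Y)$ be the class generated by natural affine maps, natural scalar rescalings, and arrow-bundle layers. Anonymous (2027, Lemma J.1) computes its best error for any continuous equivariant target $\widetilde F:V^r\to V$ on a compact set. In the uniform or $L^2$ norm, that error is the corresponding norm of
$$y\longmapsto\operatorname{dist}\big(\widetilde F(y),\ \operatorname{Hom}_H(V^r,V)y+V^H\big).$$
Feed this network $r$ fixed features with $B_1=\mathrm{id}$, and take $\widetilde F(y)=F(y_1)$. The available directions are then spanned by $k=r\dim\operatorname{End}_H(V)+\dim V^H$ features. Our lower bounds therefore hold at every depth and width.

Let $W_n$ be the group of signed permutation matrices. For this group $k=r$. Our constructions have $B_1=\mathrm{id}$, so networks in this class approach the upper bounds.

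Define
$$\Phi(u)=\sqrt{1-\frac{\tanh u}{u}}\qquad(u>0).$$
This function is increasing, satisfies $\Phi(u)\sim u/\sqrt3$ at zero, and tends to one at infinity.

**Theorem 2.2 (Error laws).** *Let $n\to\infty$, and let $k=k(n)\ge1$ satisfy $\ln(n/k)/\ln\ln n\to\infty$. Put $u=\ln(n/k)/(4k)$. Then, with infima over all finite $H\subset O(n)$,*
$$\inf_H e_k(H)=\tanh\big((1+o(1))u\big),\qquad \inf_H a_k(H)=(1+o(1))\,\Phi(u).\tag{1}$$
*The same formulas hold for $e_k(W_n)$ and $a_k(W_n)$.*

The hypothesis covers all $k\le n^{1-\epsilon}$ for fixed $\epsilon>0$. For fixed $k$, the first formula says that the best uniform error is $1-n^{-1/(2k)+o(1)}$.

Table 1: Asymptotic number of features, divided by $\ln n$, that is necessary for every finite group and sufficient for $W_n$. The entries are rounded solutions of (1).

| Error | Uniform | Root mean square, distribution known |
|---|---|---|
| 0.5 | 0.455 | 0.242 |
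| 0.1 | 2.49 | 1.43 |
| 0.01 | 25.0 | 14.4 |

**Two sources of targets.** The class $\mathcal F_H$ is preserved by $F\mapsto F(t\,\cdot)/t$ for $t>0$. We use this to move a witness input to the unit sphere.

Next, let $K$ be a closed convex $H$-invariant set containing zero, with nearest-point projection $P_K$. Then
$$2P_K-\mathrm{id}\in\mathcal F_H,\tag{2}$$
because reflection through a convex set is nonexpansive (Bauschke & Combettes, 2011, Chapter 4). These targets settle the introductory example.

**Proposition 2.3 (Reflection holonomy).** *Let $H$ be a finite reflection group with $V^H=0$, whose closed chamber has angular diameter $\theta$. With the single feature $B_1(x)=x$, the worst uniform error over $\mathcal F_H$ is $\tan(\theta/2)$.*

*Proof.* Take $x\ne0$ in the chamber and put $w=F(x)$. The Lipschitz inequality between $x$ and its reflection in a simple root $\alpha$ gives $|\langle w,\alpha\rangle|\le\langle x,\alpha\rangle$. Hence $p=(x+w)/2$ and $q=(x-w)/2$ lie in the chamber. If one is zero, there is no error. Otherwise they make an angle $\theta'\le\theta$, and
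$$\frac{\operatorname{dist}(w,\mathbb Rx)}{\|x\|}=\frac{2\|p\|\|q\|\sin\theta'}{\|p+q\|^2}\le\tan\frac{\theta'}2.$$
Conversely, take unit vectors $p,q$ in the chamber at angle $\theta$. Since $\langle hp,q\rangle\le\langle p,q\rangle$ for all $h$, the projection of $p+q$ onto $\operatorname{conv}(Hp)$ is $p$. The target (2) sends $p+q$ to the perpendicular vector $p-q$, which gives equality. □

## 3 FEATURES FOR SIGNED PERMUTATIONS

Scalar functions act on vectors coordinatewise. Every continuous odd function gives a $W_n$-feature in this way. We specify odd functions on $[0,\infty)$.

**Lemma 3.1.** *For $F\in\mathcal F_{W_n}$ and $x\in V$, there is an odd 1-Lipschitz $f:\mathbb R\to\mathbb R$, depending on $x$, with $F(x)=f(x)$.*

*Proof.* Put $w=F(x)$. Comparing $x$ with its reflections gives $|w_i|\le|x_i|$ and $|w_i\pm w_j|\le|x_i\pm x_j|$. Thus $0\mapsto0$ and $\pm x_i\mapsto\pm w_i$ define an odd 1-Lipschitz function on a finite set. Interpolate linearly and extend by constants. □

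The two curves in (1) come from two scalar identities. For $R=e^{2v}$,
$$\max_{1\le z\le R}\frac{\min(z-1,R-z)}z=\tanh v,\tag{3}$$
$$\int_1^R\frac{\min(z-1,R-z)^2}{z^3}\,dz=2v-2\tanh v=2v\,\Phi(v)^2.\tag{4}$$
The maximum occurs at $(1+R)/2$. To evaluate the integral, split at that point and use the antiderivative $\ln z+2a/z-a^2/(2z^2)$ of $(z-a)^2/z^3$.

**Proposition 3.2 (Logarithmic levels).** *Let $k=1+s+r$ with positive integers $s,r$. Suppose $v,\gamma>0$ satisfy $e^{2v(r-1)}\ge1+\gamma^{-1}\sqrt{n/s}$. Then*
$$e_k(W_n)\le(1+\gamma)\tanh v,\qquad a_k(W_n)\le(1+\gamma)\Phi(v).$$

*Proof.* The first feature is $x$. Put $\theta=s^{-1/2}$. The next $s$ features are the odd extensions of $(t-\theta)_+^j$, $1\le j\le s$. A point of the unit ball has fewer than $s$ coordinates of magnitude above $\theta$. By the Vandermonde determinant, these features span every vector $g(x)$ with $g$ odd and zero on $[0,\theta]$.

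For the remaining features, put $a=\gamma/\sqrt n$ and $R=e^{2v}$, and choose a phase $\varphi\in[0,1)$. Define levels
$$\nu_0=0,\qquad \nu_j=aR^{j-\varphi}-a\quad(1\le j\le r),$$
and let $D_\varphi(t)=\min_j|t-\nu_j|$. For $t\in[0,\theta]$, the hypothesis places $t+a$ between two of the numbers $aR^{j-\varphi}$, $0\le j\le r$. The level $\nu_0=0$ is at least as close to $t$ as $aR^{-\varphi}-a$ is. Therefore (3) and (4) give
$$D_\varphi(t)\le(t+a)\tanh v,\qquad \int_0^1D_\varphi(t)^2\,d\varphi\le(t+a)^2\Phi(v)^2.\tag{5}$$

For $0<\eta<\nu_1$, normalize the functions $(D_\varphi(t)+\eta-|t-\nu_j|)_+$ to a continuous partition of unity $\psi_0,\dots,\psi_r$ on $[0,\infty)$. We have $\psi_j(0)=0$ for $j\ge1$. The odd extensions of $\psi_1,\dots,\psi_r$ are the last $r$ features.

Given $F$ and $x$, take $f$ from Lemma 3.1. Since $f(0)=0$,
$$\Big|f(t)-\sum_{j=1}^rf(\nu_j)\psi_j(t)\Big|\le D_\varphi(t)+\eta.$$
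The $s$ power features correct the coordinates above $\theta$ exactly. Hence
$$d_{F,B}(x)\le\Big(\sum_{i:\,|x_i|\le\theta}D_\varphi(|x_i|)^2\Big)^{1/2}+\eta\sqrt n.$$
This bound does not depend on $F$, and $\sum_i(|x_i|+a)^2\le(1+\gamma)^2$. The first inequality in (5) gives the uniform bound. For a given $\mu$, the second inequality and Fubini's theorem supply a phase giving the average bound. Let $\eta\to0$. □

For bounded $k$ we use levels that depend on the input.

**Proposition 3.3 (Few features).** *For all $n,k\ge1$,*
$$e_k(W_n)\le\tanh\Big(\frac{\ln n}{4k}+\ln(3\sqrt k)\Big).$$

*Proof.* Partition $\{1,\dots,n\}$ into at most $k$ intervals $I_j$ with $\max I_j/\min I_j\le n^{1/k}$. Let $B_j$ clip each coordinate's magnitude at the $(\min I_j)$-th largest magnitude, keeping its sign. These are features, and the first is the identity.

By symmetry assume $x_1\ge\dots\ge x_n\ge0$, with $\|x\|\le1$. Let $\mathbf 1_s$ be the indicator of the first $s$ coordinates. Lemma 3.1 gives
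$$x=\sum_s\alpha_s\mathbf 1_s,\qquad w=F(x)=\sum_s\beta_s\mathbf 1_s,\qquad|\beta_s|\le\alpha_s.$$
Put $p_j=\frac12\sum_{s\in I_j}(\alpha_s+\beta_s)\mathbf 1_s$ and $q_j=\frac12\sum_{s\in I_j}(\alpha_s-\beta_s)\mathbf 1_s$. Since $B_j(x)=\sum_{s\ge\min I_j}\alpha_s\mathbf 1_s$, each $p_j+q_j$ lies in $E_B(x)$. Thus $d=d_{F,B}(x)$ satisfies
$$d\le2\sum_j\min(\|p_j\|,\|q_j\|).$$

Let $\rho=n^{-1/(2k)}$. Indicators from one interval have cosine at least $\rho$, so $\langle p_j,q_j\rangle\ge\rho\|p_j\|\|q_j\|$. All other products $\langle p_i,q_j\rangle$ are nonnegative. Consequently
$$d^2\le4k\sum_j\|p_j\|\|q_j\|\le\frac k\rho\big(\|x\|^2-\|w\|^2\big)\le\frac k\rho(1-d^2).$$
This gives $\operatorname{artanh}d\le\operatorname{arsinh}\sqrt{k/\rho}\le\ln(3\sqrt{k/\rho})$. □

## 4 LOWER BOUNDS FROM COORDINATEWISE TARGETS

The available subspace moves with the input, so a dimension count at one point does not give the sharp uniform bound. We instead vary the input and the desired output together. Given vectors $p_0,\dots,p_k$ and $b\in S^k$, put
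$$x(b)=\sum_j|b_j|p_j,\qquad w(b)=\sum_jb_jp_j.\tag{6}$$

**Lemma 4.1 (Antipodal witness).** *Suppose $x(b)\ne0$ on $S^k$. For any $k$ features, some $b$ satisfies $w(b)\perp E_B(x(b)/\|x(b)\|)$.*

*Proof.* The map $b\mapsto\big(\langle w(b),B_j(x(b)/\|x(b)\|)\rangle\big)_{j=1}^k$ is continuous and odd. It has a zero by the Borsuk–Ulam theorem. □

It remains to find a target sending $x(b)$ to $w(b)$, exactly or approximately.

**Definition 4.2.** An *activation frame* of size $M$ for $H$ is an orthonormal family $z_1,\dots,z_M$ with the following property. For every odd 1-Lipschitz $f$, some $F\in\mathcal F_H$ satisfies
$$F\Big(\sum_i\xi_iz_i\Big)=\sum_if(\xi_i)z_i\qquad(\xi\in\mathbb R^M).$$

The standard basis is such a frame for $W_n$. Any unit vector is a frame of size one for any group, by the radial map
$$y\longmapsto f(\|y\|)\,y/\|y\|.\tag{7}$$
This map is 1-Lipschitz. For two inputs of fixed norms, the squared Lipschitz inequality is affine in the cosine of their angle, and it holds at cosine $\pm1$.

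**Proposition 4.3 (Uniform error).** *If $H$ has an activation frame of size $M>k+1$, then*
$$e_k(H)\ge\tanh\frac{\ln(M/(k+1))}{4k}.$$

*Proof.* Call the argument of the hyperbolic tangent $v$. Put $\rho=e^{-2v}$ and $\tau=\tanh v=(1-\rho)/(1+\rho)$. Define $s_0=1$ and $s_j=\lceil\rho^{-2}s_{j-1}\rceil$. Then $s_k\le(k+1)\rho^{-2k}=M$. Set
$$p_j=s_j^{-1/2}(z_1+\dots+z_{s_j}),\qquad \rho_j=\sqrt{s_{j-1}/s_j}\le\rho.$$

The Gram matrix of $p_0,\dots,p_k$ has entries $\rho_{i+1}\cdots\rho_j$ for $i<j$, so its row sums are at most $1/\tau$. Its inverse is tridiagonal. With $\rho_0=\rho_{k+1}=0$, the $(j,j)$ and $(j-1,j)$ entries of the inverse are
$$1+\frac{\rho_j^2}{1-\rho_j^2}+\frac{\rho_{j+1}^2}{1-\rho_{j+1}^2}\qquad\text{and}\qquad-\frac{\rho_j}{1-\rho_j^2}.$$
Its absolute row sums are at most $1+2\rho/(1-\rho)=1/\tau$. The Gram eigenvalues therefore lie in $[\tau,1/\tau]$. In particular, $x(b)\ne0$ and $\|w(b)\|\ge\tau\|x(b)\|$ on $S^k$.

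Write $x(b)=\sum\xi_iz_i$ and $w(b)=\sum\omega_iz_i$. The supports of the $p_j$ are nested, so $|\omega_i|\le\xi_i$ and $|\omega_i-\omega_l|\le|\xi_i-\xi_l|$. Some odd 1-Lipschitz $f$ therefore sends each $\xi_i$ to $\omega_i$. The frame supplies a target with $F(x(b))=w(b)$. Choose $b$ by Lemma 4.1 and rescale. □

For average error we need one input that defeats every subspace. We use the theorem of Hobby & Rice (1965): given $k$ integrable functions on $[0,1]$, some $\pm1$-valued step function with at most $k$ sign changes is orthogonal to all of them.

**Proposition 4.4 (Average error).** *If $H$ has an activation frame of size $M>k$, and $\ell=\ln(M/k)$, then*
$$a_k(H)\ge\frac{\sqrt\ell\;\Phi\big(\ell/(4k+4)\big)-1/k}{\sqrt{\ell+1}}.$$

*Proof.* Take $x=\sum_{i=k}^{M-1}i^{-1/2}z_i$, so that $\|x\|^2\le\ell+1$. Let $\mu$ be the point mass at $x/\|x\|$, and let $y_1,\dots,y_k$ be the feature values there. Apply the Hobby–Rice theorem to the functions
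$$t\longmapsto\sum_{k\le i<M,\ i^{-1/2}>t}\langle z_i,y_j\rangle,\qquad1\le j\le k.$$
If $\sigma$ is the resulting sign function, put $f(t)=\int_0^t\sigma$ on $[0,1]$ and extend it to an odd 1-Lipschitz function. The associated target has $F(x)\perp y_j$ for every $j$.

On each of its at most $k+1$ linear pieces in $[0,1]$, we have $|f(t)|=|t-\nu|$ for some $\nu$, with $\nu=0$ on the first piece. Hence $|f|\ge D$ on $[0,1]$, where $D$ is the distance to a set consisting of zero and at most $k$ other points. The function $y\mapsto D(y^{-1/2})$ varies by at most $i^{-3/2}/2$ on $[i,i+1]$. The triangle inequality in $L^2[k,M]$ gives
$$\|F(x)\|\ge\Big(2\int_{M^{-1/2}}^{k^{-1/2}}\frac{D(t)^2}{t^3}\,dt\Big)^{1/2}-\frac1k.$$

Adjoin both endpoints of this integral to the set defining $D$, which can only decrease $D$. The interval is then cut into $k+1$ gaps, some possibly trivial. Write their endpoint ratios as $e^{2v_j}$, so that $\sum v_j=\ell/4$. By (4) and convexity of $v-\tanh v$, the quantity in parentheses is at least
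$$4\sum_j(v_j-\tanh v_j)\ge\ell\,\Phi\big(\ell/(4k+4)\big)^2.$$
Divide by $\|x\|$. □

## 5 LOWER BOUNDS FROM NEARLY ORTHOGONAL ORBITS

A group need not have a large activation frame. In that case we build targets from (2).

**Lemma 5.1 (Reflection target).** *Put $S=\|p\|^2+\|q\|^2>0$. Suppose $|\langle hp,q\rangle|\le\delta S$ for all $h\in H$, where $\delta<1/12$. Then $x=p+q$ and $w=p-q$ are nonzero, and some $F\in\mathcal F_H$ satisfies, for every subspace $E$,*
$$\frac{\operatorname{dist}(F(x),E)}{\|x\|}\ge1-12\delta-\frac{\|P_Ew\|}{\|w\|}.$$

*Proof.* We have $\|x\|^2\|w\|^2=S^2-4\langle p,q\rangle^2\in(0,S^2]$. Let $K=\operatorname{conv}(\pm2Hp)$ and $y=P_Kx$, and take $F$ from (2). Every point of $K$ has inner product at most $2\delta S$ with $q$ in absolute value. Since $2p\in K$,
$$0\ge\langle x-y,2p-y\rangle=\|p-y\|^2+\langle p-y,p\rangle+\langle q,2p-y\rangle.$$
Thus $\langle y,p\rangle\ge\|p\|^2-4\delta S$, and
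$$\langle F(x),w\rangle=2\langle y,p\rangle-2\langle y,q\rangle-\|p\|^2+\|q\|^2\ge(1-12\delta)S.$$
Now use $\operatorname{dist}(F(x),E)\,\|w\|\ge\langle F(x),w-P_Ew\rangle$ and $\|F(x)\|\le\|x\|$. □

We use two standard Gaussian estimates. Let $g$ be a standard Gaussian vector in a subspace $L$, and let $U_1,\dots,U_N$ be subspaces of dimension at most $s$. Each of the events
$$\|g\|\ge c\sqrt{\dim L},\qquad\max_i\|P_{U_i}g\|\le\sqrt s+\sqrt{2\ln(100N)}\tag{8}$$
has probability at least $0.99$. The second follows from Gaussian concentration and a union bound.

**Proposition 5.2 (Thin orbits).** *Suppose $V'$ is an invariant subspace of dimension at least $n/2$. Suppose every orbit in $V'$ is covered by at most $e^{\delta^2n}$ subspaces of dimension at most $\delta^2n$. Then, for every $k$,*
$$a_k(H)\ge1-C\big(\delta+\sqrt{k/n}\big).$$

*Proof.* The hypothesis forces $\delta^2n\ge1$. We may assume $\delta$ is smaller than a suitable absolute constant. Take independent standard Gaussians $x,w$ in $V'$. Then $p=(x+w)/2$ and $q=(x-w)/2$ are also independent.

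Condition on $p$, and apply (8) to $\sqrt2\,q$ and the subspaces covering $Hp$. With probability at least $0.97$, the resulting projection bound holds together with $\|p\|\le C\sqrt n$ and $\|w\|\ge c\sqrt n$. On this event,
$$\max_h|\langle hp,q\rangle|\le C\delta(\|p\|^2+\|q\|^2).$$

Fix $x\ne0$ for which the event has conditional probability at least $0.9$. Let $\mu$ be the point mass at $x/\|x\|$. For any $E$ of dimension at most $k$, we have $\mathbb E\|P_Ew\|^2\le k$. Some $w$ in the event therefore has $\|P_Ew\|^2\le2k$. Apply Lemma 5.1. □

## 6 EVERY FINITE HOLONOMY GROUP

Call a finite $G\subset O(b)$ *primitive* if it permutes no orthogonal decomposition of $\mathbb R^b$ into two or more nonzero subspaces. Such a group is irreducible. Appendix A proves the following variant of the analysis of Collins (2008) and Green (2020).

**Lemma 6.1 (Primitive groups).** *For every finite primitive $G\subset O(b)$, there are an integer $m\ge1$ and a normal subgroup $A$ with the following properties.*

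1. *Every $A$-orbit spans at most two dimensions, and $\ln[G:A]\le Cm\ln^2(2b)$.*
2. *If $b$ exceeds an absolute constant and $m>b^{2/3}$, then $G$ has an activation frame of size $\lfloor m/2\rfloor$.*
3. *Some subspace of dimension one or two has at most $\exp(C\ln^2(2b))$ images under $G$.*

For a general finite $H$, choose an orthogonal decomposition of $V$ permuted by $H$ with as many nonzero summands as possible. Call the summands *blocks*. The stabilizer of each block acts primitively on it, since a refinement could otherwise be transported around its orbit.

**Theorem 6.2 (Frames or saturation).** *Let $n$ be sufficiently large and $T\ge(\ln n)^{30}$. Every finite $H\subset O(n)$ either has an activation frame of size at least $n/(2T)$, or satisfies*
$$a_k(H)\ge1-C\big(T^{-1/8}+\sqrt{k/n}\big)\quad\text{for every }k.$$

*Proof.* Call a block of dimension $b$ *rich* if its stabilizer has an activation frame there of size at least $b/T$. This property is constant on orbits of blocks.

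Suppose the rich blocks have total dimension at least $n/2$. Choose a frame in one block of each rich orbit, and transport it to the others. Given $f$, transport the corresponding targets as well. The transported target does not depend on the transporting element, by equivariance under the stabilizer. The orthogonal direct sum of these targets, extended by zero on the other blocks, lies in $\mathcal F_H$. The union of the frames is thus a frame of size at least $n/(2T)$.

Otherwise the remaining blocks span an invariant subspace $V'$ of dimension at least $n/2$. Denote their number by $d$, and their data from Lemma 6.1 by $b_i,G_i,A_i,m_i$. Frames of size one always exist, so $b_i>T$ and $d\le n/T$. By part 2, either $m_i\le b_i^{2/3}$ or $\lfloor m_i/2\rfloor<b_i/T$. In both cases $m_i\le3b_iT^{-1/3}$.

Fix $p\in V'$. Specifying the permutation of the blocks induced by $h$, and one $A_i$-coset in each block, confines $hp$ to a subspace of dimension at most $2d\le nT^{-1/4}$. The logarithm of the number of choices is at most
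$$d\ln d+\sum_i\ln[G_i:A_i]\le CnT^{-1/3}\ln^2n\le nT^{-1/4}.$$
Apply Proposition 5.2 with $\delta=T^{-1/8}$. □

For bounded $k$, the exponent in Theorem 2.2 requires a finer estimate.

**Proposition 6.3.** *For $n\ge2$ and every finite $H\subset O(n)$,*
$$e_k(H)\ge1-Ck\,n^{-1/(2k)}\ln n.$$

*Proof.* Consider the subspaces of dimension one or two having at most $N=\exp(C\ln^2n)$ images under $H$. They span $V$, by part 3 of Lemma 6.1 and irreducibility of the blocks.

Put $t_j=\lceil n^{j/k}\rceil$ for $0\le j\le k$. Adding such subspaces greedily gives $L_0\subset\dots\subset L_k$, where $t_j\le\dim L_j\le2t_j$ and $L_j$ has at most $N^{t_j}$ images. Choose any unit $p_0\in L_0$. For $j\ge1$, (8) supplies a unit $p_j\in L_j$ whose projection onto every image of $L_{j-1}$ has norm at most
$$C\sqrt{t_{j-1}\ln N/t_j}\le Cn^{-1/(2k)}\ln n=:\delta.$$
Thus $|\langle hp_i,p_j\rangle|\le\delta$ for all $h$ and all $i\ne j$.

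We may assume $(k+1)\delta<1/6$. For $b\in S^k$, put $p=\sum_{b_j>0}b_jp_j$ and $q=\sum_{b_j<0}|b_j|p_j$. Then $p+q=x(b)$ and $p-q=w(b)$ in (6). Moreover,
$$|\langle hp,q\rangle|\le(k+1)\delta/4,\qquad\|p\|^2+\|q\|^2\ge1-k\delta\ge1/2.$$
Lemmas 4.1 and 5.1 give $e_k(H)\ge1-6(k+1)\delta$. □

**Proof of Theorem 2.2.** Write $\Lambda=\ln(n/k)=4ku$. Fix $0<\epsilon\le1/8$ and put $k_0=\lceil8/\epsilon\rceil$. The estimates below hold for sufficiently large $n$, uniformly in $H$. We use the inequality $1-\tanh v\ge e^{-2v}$.

*Upper bounds.* For $k<k_0$, Proposition 3.3 gives $e_k(W_n)\le\tanh((1+\epsilon)u)$. In this range $u\to\infty$, so $a_k(W_n)\le1=(1+o(1))\Phi(u)$.

For $k\ge k_0$, take
$$s=\lceil\epsilon k\rceil,\quad r=k-s-1,\quad v=(1+4\epsilon)u,\quad\gamma=e^{-\epsilon\Lambda/4}.$$
Then $r-1\ge(1-2\epsilon)k$, so $2v(r-1)\ge(1+\epsilon)\Lambda/2$ and Proposition 3.2 applies. It gives $a_k(W_n)\le(1+o(1))\Phi((1+4\epsilon)u)$. For the uniform bound, $(\ln\tanh v)'=2/\sinh2v$ yields
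$$\ln\frac{\tanh((1+5\epsilon)u)}{\tanh((1+4\epsilon)u)}\ge\frac{2\epsilon u}{\sinh4u}\ge\frac\epsilon2e^{-\epsilon\Lambda/8}\ge\gamma.$$
Hence $e_k(W_n)\le\tanh((1+5\epsilon)u)$.

*Uniform lower bound.* For $k<k_0$, Proposition 6.3 gives
$$1-e_k(H)\le Ck_0e^{-2u}\ln n\le e^{-2(1-\epsilon)u},$$
so $e_k(H)\ge\tanh((1-\epsilon)u)$.

For $k\ge k_0$, apply Theorem 6.2 with $T=e^{\epsilon\Lambda}$. This is permitted because $\Lambda/\ln\ln n\to\infty$. In the frame case, $\ln(M/(k+1))\ge(1-2\epsilon)\Lambda$, so Proposition 4.3 gives $e_k(H)\ge\tanh((1-2\epsilon)u)$. In the other case,
$$e_k(H)\ge a_k(H)\ge1-e^{-\epsilon\Lambda/16}\ge1-e^{-2u}\ge\tanh u.$$

*Average lower bound.* Use the same $T$ for all $k$. The second case of Theorem 6.2 gives $a_k(H)\ge1-o(1)$. In the frame case, Proposition 4.4 applies with $\ell\ge(1-2\epsilon)\Lambda\to\infty$. Its term $1/k$ is negligible, since $k\,\Phi(\ell/(4k+4))\ge c$. Thus
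$$a_k(H)\ge(1-o(1))\,\Phi\Big((1-2\epsilon)u\,\frac k{k+1}\Big).$$
Removing the factor $k/(k+1)$ changes this by a factor $1+o(1)$, because $\max(k,u)\to\infty$.

Finally, $\Phi(\lambda u)/\Phi(u)\to1$ uniformly in $u$ as $\lambda\to1$. Letting $\epsilon\to0$ proves both laws. □

## 7 DISCUSSION

**Position relative to prior work.** Anonymous (2027) characterizes the closure of the scalar-gated class and computes the error for a given target and given features. We optimize that error over features and groups, against all Lipschitz targets. The results of Yarotsky (2022), Villar et al. (2021), and Cen et al. (2025) concern feature sets large enough for universality. Siegel et al. (2026) give equivariant approximation rates in terms of network size. Here size is unlimited, and the scarce resource is the number of directions.

The closest geometric results are those of Green (2020) and Sah et al. (2023). They show that a finite orbit of unit vectors has projections of size $O(1/\sqrt{\ln(n/k)})$ onto some $k$-dimensional subspace, for $k\le n/(\ln n)^C$. Signed permutations are extremal there up to a constant. Gorodski et al. (2023) use related group theory to bound diameters of sphere quotients. Our problem concerns the values of all Lipschitz equivariant maps and a subspace that moves with the input. The targets of Sections 4 and 5 connect it to orbit geometry, and Lemma 4.1 handles the moving subspace.

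**Limitations and next questions.** Features are fixed before the target is chosen, and no regularity budget is imposed on the gates. The laws describe the most favorable finite group. Other groups can be much worse, as Theorem 6.2 shows. The average law concerns the least favorable input distribution, and we do not determine the error for uniformly distributed inputs. The extension to all finite groups uses the classification of finite simple groups through Lemma 6.1, whereas the formulas for $W_n$ do not. We leave open the range in which $n/k$ is polylogarithmic, and we make no claim about training.

**Conclusion.** In high dimension, no finite symmetry makes scalar gates nearly sufficient on their own. For the best finite symmetry, however, a fixed accuracy costs only logarithmically many vector features, and (1) gives the asymptotically exact count.

## REFERENCES

Anonymous. Expressivity barriers in categorical equivariant networks. Submitted to *International Conference on Learning Representations*, 2027.

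Michael Aschbacher. *Finite Group Theory*. Cambridge University Press, second edition, 2000.

Heinz H. Bauschke and Patrick L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

Jiacheng Cen, Anyi Li, Ning Lin, Tingyang Xu, Yu Rong, Deli Zhao, Zihe Wang, and Wenbing Huang. Universally invariant learning in equivariant GNNs. In *Advances in Neural Information Processing Systems*, 2025.

Michael J. Collins. Bounds for finite primitive complex linear groups. *Journal of Algebra*, 319, 2008.

Ronald DeVore, Ralph Howard, and Charles Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 1989.

Nicola Elia and Sanjoy K. Mitter. Stabilization of linear systems with limited information. *IEEE Transactions on Automatic Control*, 46, 2001.

Claudio Gorodski, Christian Lange, Alexander Lytchak, and Ricardo A. E. Mendes. A diameter gap for quotients of the unit sphere. *Journal of the European Mathematical Society*, 25, 2023. arXiv:1903.12619.

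Ben Green. On the width of transitive sets: Bounds on matrix coefficients of finite groups. *Duke Mathematical Journal*, 169, 2020. Corrected version at arXiv:1802.01904.

Charles R. Hobby and John R. Rice. A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society*, 16, 1965.

I. Martin Isaacs. *Character Theory of Finite Groups*. Academic Press, 1976.

Vicente Landazuri and Gary M. Seitz. On the minimal degrees of projective representations of the finite Chevalley groups. *Journal of Algebra*, 32, 1974.

Allan Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

Richard Rasala. On the minimal degrees of characters of $S_n$. *Journal of Algebra*, 45, 1977.

Ashwin Sah, Mehtaab Sawhney, and Yufei Zhao. The cylindrical width of transitive sets. *Israel Journal of Mathematics*, 253, 2023. arXiv:2101.11207.

Jonathan W. Siegel, Snir Hordan, Hannah Lawrence, Ali Syed, and Nadav Dym. Quantitative approximation rates for group equivariant learning, 2026. arXiv:2602.20370.

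Soledad Villar, David W. Hogg, Kate Storey-Fisher, Weichi Yao, and Ben Blum-Smith. Scalars are universal: Equivariant machine learning, structured like classical physics. In *Advances in Neural Information Processing Systems*, 2021.

Dmitry Yarotsky. Universal approximations of invariant maps by neural networks. *Constructive Approximation*, 55, 2022.

## A PRIMITIVE ORTHOGONAL GROUPS

This appendix proves Lemma 6.1. Following Collins (2008) and Green (2020), we control the group through a generalized Fitting subgroup. We work over $\mathbb R$ because activation frames must be real.

### A.1 PUBLISHED INPUTS

Fix a sufficiently large absolute constant $m_0$. We use the following facts.

**(F1)** For $m\ge m_0$, we have $\operatorname{Aut}(\mathrm{Alt}_m)=\mathrm{Sym}_m$, and the Schur multiplier has order two. Faithful irreducible representations of the double cover have degree at least $2^{\lfloor(m-2)/2\rfloor}$. A nontrivial irreducible representation of $\mathrm{Alt}_m$ is either the standard one, of degree $m-1$, or has degree at least $m(m-3)/4$. The degree bounds are due to Schur and to Rasala (1977); see Gorodski et al. (2023, Section 4.1 of the arXiv version).

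**(F2)** If any other nonabelian finite simple group $S$ has a nontrivial irreducible complex projective representation of degree $d$, then $|\operatorname{Aut}S|\le\exp(C\ln^2d)$. This follows from the classification and Landazuri & Seitz (1974). For Lie type of rank $l$ over $\mathbb F_q$, one has $d\ge q^{cl}$ and $|\operatorname{Aut}S|\le q^{Cl^2}$. Only finitely many other groups remain.

**(F3)** The generalized Fitting subgroup of a finite group is the central product of its Fitting subgroup and its components, which are quasisimple. It contains its own centralizer. An automorphism of a quasisimple group is determined by its action on the simple quotient (Aschbacher, 2000, Chapter 11).

**(F4)** If $P/Z(P)$ is abelian and $P$ has a faithful irreducible character of degree $f$, then $[P:Z(P)]=f^2$ (Isaacs, 1976, Theorem 2.31).

### A.2 THE INDEX BOUND

Let $G\subset O(b)$ be finite and primitive. It permutes the real isotypic components of any normal subgroup. Each normal subgroup therefore acts by a multiple of one real irreducible representation. Its complex irreducible constituents are one character and its conjugate, and each is faithful.

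Let $A$ be a maximal abelian normal subgroup. Then $A$ is cyclic, and its matrices span a copy of $\mathbb R$ or $\mathbb C$. Thus its orbits span at most two dimensions. The group $G$ permutes the at most two faithful characters occurring, so $G_0=C_G(A)$ has index at most two. By maximality, every abelian subgroup of $G_0$ that is normal in $G$ lies in $A$.

Write the generalized Fitting subgroup of $G_0$ as $F^*=PE_1\cdots E_s$, and put $S_j=E_j/Z(E_j)$. The preceding observation gives $Z(P)=Z(F^*)=A$. If $P$ had nilpotency class $t\ge3$, the term $\gamma_{t-1}(P)$ of its lower central series would be abelian and normal in $G$. It would then be central in $P$, a contradiction. Hence $P/A$ is abelian.

A complex irreducible constituent of $F^*$ is a tensor product of faithful irreducible representations of $P,E_1,\dots,E_s$. Denote their degrees by $f,d_1,\dots,d_s$. Then
$$f\prod_jd_j\le b,\qquad s\le\log_2b,\qquad\sum_j\ln^2d_j\le\ln^2b,\tag{9}$$
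and $[P:A]=f^2$ by (F4).

The group $P/A$ has a generating set of size at most $2\log_2f$. The automorphisms of $P$ trivial on both $A$ and $P/A$ form $\operatorname{Hom}(P/A,A)$, which has order at most $f^2$. Thus at most $\exp(C\ln^2(2b))$ automorphisms of $P$ fix $A$ pointwise. By (F3), $G_0/A$ acts faithfully on $F^*$, so
$$[G:A]\le2\exp(C\ln^2(2b))\;s!\prod_j|\operatorname{Aut}S_j|.$$

Let $D$ be the product of the components with $S_j=\mathrm{Alt}_{m_j}$ and $m_j\ge m_0$. Let $m$ be the largest such $m_j$, or $1$ if there are none. The group $AD/A$ is the product of these alternating groups. By (F1), (F2), and (9),
$$[G:AD]\le\exp(C\ln^2(2b)).\tag{10}$$
Also $m_j\le d_j+1\le2b$, so $\ln|AD/A|\le sm\ln(2b)$. This proves part 1.

### A.3 A LARGE ALTERNATING COMPONENT GIVES A FRAME

Suppose $b$ is large and $m>b^{2/3}$. By (9), only one component $E$ has quotient $\mathrm{Alt}_m$, so $E$ is normal in $G$. Its constituent has degree at most $b<m^{3/2}$. By (F1), $E=\mathrm{Alt}_m$ acts by copies of its standard representation $U$. Identify $\mathbb R^b$ isometrically with $U\otimes\mathbb R^r$, the space of sum-zero tuples in $(\mathbb R^r)^m$.

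Each $g\in G$ induces the same automorphism of $E$ as some $\pi\in\mathrm{Sym}_m$. Since $U$ is absolutely irreducible, $g=\pi\otimes t$ for some $t\in O(r)$.

Given an odd 1-Lipschitz function $\phi$, apply the radial map (7) with profile $\phi(\sqrt2\,\cdot)/\sqrt2$ to each entry of the tuple. Then project orthogonally onto the sum-zero tuples. The result lies in $\mathcal F_G$.

Fix a unit $y\in\mathbb R^r$. Let $z_i$ have entries $y/\sqrt2$ and $-y/\sqrt2$ in positions $2i-1$ and $2i$, and zero elsewhere. The constructed map sends $\sum\xi_iz_i$ to $\sum\phi(\xi_i)z_i$. This proves part 2.

### A.4 A SUBSPACE WITH FEW IMAGES

We first show that each alternating tensor factor, of degree $d_j$, contains a complex line with at most $\exp(C\ln^2d_j)$ images under $E_j$. For a double cover, (F1) gives $m_j\le C\ln d_j$, so any line works.

Otherwise the factor occurs in a Specht module $S^\lambda$ of dimension at most $2d_j$. Put $t(\lambda)=|\lambda|-\max(\lambda_1,\lambda_1')$. Removing a corner decreases $t$ by at most one. A shape with $t\ge2$ either has at least two removable corners, or has two after its unique corner is removed. The branching rule and induction give
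$$\dim S^\lambda\ge2^{\lfloor t(\lambda)/2\rfloor},$$
so $t(\lambda)\le C\ln d_j$.

Transposing $\lambda$ does not change its restriction to the alternating group, so assume $\lambda_1\ge\lambda_1'$. The module has a nonzero $\mathrm{Sym}_{\lambda_1}$-fixed vector. If its restriction splits, a transposition in $\mathrm{Sym}_{\lambda_1}$ exchanges the two constituents. Each constituent therefore has a nonzero $\mathrm{Alt}_{\lambda_1}$-fixed vector. The orbit of this vector has size at most $m_j^{t(\lambda)}\le\exp(C\ln^2d_j)$, as claimed.

Tensor these lines with arbitrary lines in the other factors. The group $A$ acts by scalars on the tensor product. By (9) and (10), the resulting line in $\mathbb C^b$ has at most $\exp(C\ln^2(2b))$ images under $G$. The real and imaginary parts of a generator span a real subspace of dimension one or two, which has no more images than the line. This proves part 3. □
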